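# Many Eigenvalues, One Worst Case: The Exact Range of the Bayes Class Gap under Spectral Imbalance

Claude

*Autonomous unpublished manuscript*

## Abstract

Kaushik et al. (2024) showed that differences between class covariances create class gaps in trained linear classifiers, even on balanced data. We ask how large a gap such spectral imbalance can create in the *optimal* classifier, and we answer the question exactly for two Gaussian classes. Fix the priors, the Bayes risk, and an interval around 1 that contains the eigenvalues of $\Sigma_{-1}^{-1}\Sigma_1$. In every dimension, the attainable errors of each class then form an interval whose endpoints are given by explicit one-dimensional models. The means are arbitrary, and the covariances need not commute. As a consequence, if the classes are balanced and $\Sigma_1\preceq\Lambda\Sigma_{-1}$ with $\Lambda\ge16$, the error of class 1 is at most $\sqrt\Lambda+2$ times that of class $-1$, and the constant 2 cannot be lowered. We also determine the worst-case loss of accuracy incurred by closing the gap.

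## 1 Introduction

Classes with equally many training examples can have very different test errors. Kaushik et al. (2024) attribute part of this disparity to *spectral imbalance*, a mismatch between the eigenvalues of the class covariances. They compute the limiting per-class errors of regularized linear classifiers in a Gaussian mixture model (GMM), and they find that class spectra correlate with class accuracy in pretrained encoders.

Their class gap depends on both the features and the classifier trained on them. To judge an encoder by its spectra, one would like to know how much disparity remains when the classifier is as accurate as possible. This leads to our question:

> *Given the amount of spectral imbalance and the overall error, which class gaps can the Bayes classifier have?*

Each Bayes error is a tail probability of an indefinite, noncentral quadratic form, with two parameters for every dimension. One might expect many imbalanced directions to combine into a larger gap than any single direction produces. We prove that, at a fixed overall error, they never do.

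Our contributions are the following.

- In Section 2, we contrast the Bayes classifier with linear rules and identify the spectrum that governs it.
- In Section 3.2, we find the exact range of the per-class Bayes errors, for every dimension and prior (Theorem 2). We also show that the risk curve of a GMM crosses that of its extremal one-dimensional model only once (Theorem 3).
- In Section 3.3, we deduce sharp bounds on the class gap, the error ratio, and the cost of equalizing the errors.

## 2 Why the Bayes classifier?

Consider the GMM
$$\mathbf x\mid y\sim\mathcal N(y\theta^*,\Sigma_y),\qquad y\in\{-1,1\},\quad \theta^*\in\mathbb R^p,\quad\Sigma_y\succ0 .$$
A linear rule $\operatorname{sign}(\mathbf x^\top\hat\theta)$ has error $Q(\langle\hat\theta,\theta^*\rangle/\|\Sigma_y^{1/2}\hat\theta\|_2)$ on class $y$, where $Q$ is the Gaussian tail function.

In the scaling example of Kaushik et al., $\Sigma_1=\Lambda\Sigma_{-1}$, so the two errors are $Q(z/\sqrt\Lambda)$ and $Q(z)$ for some $z$. Their ratio is unbounded for every $\Lambda>1$. For $\Lambda=16$ and $z=4$ it is about 5000. We will see that the Bayes classifier has ratio at most 6 whenever $\Sigma_1\preceq16\Sigma_{-1}$. The choice of classifier can therefore account for most of an observed error ratio.

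### 2.1 The relative spectrum

Bayes errors do not change under invertible affine maps of the features. After such a map,
$$\text{class }-1:\ \mathcal N(0,I),\qquad\text{class }1:\ \bigotimes_{j=1}^p\mathcal N(m_j,\lambda_j),\qquad m_j\ge0, \tag{1}$$
where $\lambda_1\ge\dots\ge\lambda_p$ are the eigenvalues of $\Sigma_{-1}^{-1}\Sigma_1$. We call them the *relative spectrum*. For commuting covariances, they are the ratios of the two classes' eigenvalues along common eigenvectors.

## 3 An exact characterization of the attainable errors

### 3.1 Problem formulation

Let $p_y$ be the class densities and $\pi_y>0$ the priors. Put $L=\log(p_1/p_{-1})$ and $t=\log(\pi_{-1}/\pi_1)$. The Bayes classifier predicts class 1 when $L>t$. Its per-class errors and its risk are
$$e_1=\mathbb P_1(L\le t),\qquad e_{-1}=\mathbb P_{-1}(L>t),\qquad R=\pi_1e_1+\pi_{-1}e_{-1}.$$
The class gap is $|e_1-e_{-1}|$. A model is *balanced* if $\pi_1=1/2$. It is *nontrivial* if $R<\min_y\pi_y$, that is, if no constant classifier is optimal.

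**Notation.** We write $\varphi$ for the standard normal density and $G$ for a standard normal variable. The symbols $\vee$ and $\wedge$ denote maximum and minimum. When the prior varies, $R(\tau)$ is the Bayes risk at $\pi_1=\tau$.

The *scalar model* $S(\lambda,m)$ is (1) with $p=1$. Its decision boundary solves a quadratic equation, so its errors are explicit in terms of $Q$.

**Lemma 1.** *Fix the priors and $0<\varepsilon<\min_y\pi_y$. There are unique $\lambda_-<1<\lambda_+$ such that $S(\lambda_\pm,0)$ has risk $\varepsilon$. A mean $m(\lambda)\ge0$ for which $S(\lambda,m(\lambda))$ has risk $\varepsilon$ exists if and only if $\lambda\in[\lambda_-,\lambda_+]$. It is unique and continuous in $\lambda$.*

For these priors and this $\varepsilon$, define
$$F(\lambda):=\text{the class-1 error of }S(\lambda,m(\lambda)).$$

### 3.2 Main results

**Theorem 2 (exact range).** *The function $F$ is continuous and nondecreasing on $[\lambda_-,\lambda_+]$. Every GMM with Bayes risk $\varepsilon$ has its relative spectrum in $[\lambda_-,\lambda_+]$ and satisfies*
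$$F(\lambda_p\wedge1)\ \le\ e_1\ \le\ F(\lambda_1\vee1). \tag{2}$$
*Moreover, let $\lambda_-\le\Lambda_0\le1\le\Lambda_1\le\lambda_+$ and $p\ge1$. Over all GMMs in $\mathbb R^p$ with risk $\varepsilon$ and $\Lambda_0\Sigma_{-1}\preceq\Sigma_1\preceq\Lambda_1\Sigma_{-1}$, the set of values of $e_1$ is exactly $[F(\Lambda_0),F(\Lambda_1)]$.*

Since $e_1$ and $\varepsilon$ determine $e_{-1}$, this describes every attainable pair of errors. The comparison also extends from one prior to all the others.

**Theorem 3 (single crossing).** *Let $\Lambda\ge\lambda_1\vee1$. Suppose that a GMM and $S=S(\Lambda,m)$ have the same nontrivial risk at the prior $\pi_1=\tau_0$. Then*
$$R(\tau)\le R_S(\tau)\ \text{ for }\tau\ge\tau_0,\qquad R(\tau)\ge R_S(\tau)\ \text{ for }\tau\le\tau_0 .$$

**A note on the proof technique.** We erase the differences between the classes in every coordinate except the one with the largest relative eigenvalue. Meanwhile we separate the means in that coordinate, so that the risk stays fixed. Along this path, the derivative of $e_1$ is a nonnegative multiple of $g'^2-gg''$, where $g$ is the density of $L$ plus two independent, scaled exponential variables. The density of $L$ need not be log-concave. However, $g$ is log-concave if the coordinates are erased in the right order. All proofs are in Appendix A.

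### 3.3 Consequences for balanced data

In this subsection, all models are balanced and nontrivial.

**(A) Unrestricted imbalance.** At each error level, the largest gap is attained by two classes with the same mean that differ in a single eigenvalue.

**Corollary 4.** *Given $0<\varepsilon<1/2$, let $\lambda=\lambda_+>1$ solve*
$$\mathbb P(G^2<k)+\mathbb P(G^2>\lambda k)=2\varepsilon,\qquad k=\frac{\log\lambda}{\lambda-1}.$$
*Every GMM with risk $\varepsilon$ satisfies*
$$\mathbb P(G^2>\lambda k)\le e_y\le\mathbb P(G^2<k),\qquad y=\pm1,$$
*and both bounds are attained. The largest error ratio is $(2+o(1))\log(1/\varepsilon)$ as $\varepsilon\to0$. The supremum of the class gap over all $\varepsilon$ is $1-4Q(1)\approx0.365$.*

For example, $\lambda=100$ corresponds to an overall error of about $10.1\%$. At that level, each class has error between $3.1\%$ and $17.1\%$, whatever the dimension and the spectra. For general distributions there is no such restriction: with nested uniform distributions, one class has Bayes error zero.

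**(B) Bounded imbalance.** The top relative eigenvalue controls the error ratio at all error levels simultaneously.

**Corollary 5.** *For $\Lambda\ge1$, let $\rho(\Lambda)$ be the supremum of $e_1/e_{-1}$ over all GMMs with $\Sigma_1\preceq\Lambda\Sigma_{-1}$. Then*
$$\sqrt\Lambda\ \le\ \rho(\Lambda)\ \le\ 2+\max\{4,\sqrt\Lambda\},\qquad \lim_{\Lambda\to\infty}\big(\rho(\Lambda)-\sqrt\Lambda\big)=2 .$$

**(C) The cost of closing the gap.** Let $R_{\rm eq}$ be the smallest error of a classifier whose class gap is zero.

**Corollary 6.** *Among GMMs with risk $\varepsilon$ and relative spectrum in $[1/\Lambda,\Lambda]$, the largest $R_{\rm eq}$ is attained by $S(\lambda,m(\lambda))$ with $\lambda=\Lambda\wedge\lambda_+$. For fixed $\Lambda=\sigma^2$, $\sigma\ge 1$, this largest value is*
$$\Big(\frac{2\sigma^{\sigma/(1+\sigma)}}{1+\sigma}+o(1)\Big)\,\varepsilon\qquad\text{as }\varepsilon\to0 .$$

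The decay and alignment examples of Kaushik et al. have relative spectrum in $[1/4,4]$. For all such models, closing the gap multiplies the optimal error by at most $1.059+o(1)$ as $\varepsilon\to0$.

## 4 Related work

**Class disparities of linear rules.** The model, the class gap, and the notion of spectral imbalance come from Kaushik et al. (2024). Loureiro et al. (2021) and Akhtiamov et al. (2024) give exact asymptotics for trained linear classifiers with general class covariances. Anderson and Bahadur (1962) characterize the admissible linear rules. Xu et al. (2021) compare the per-class errors of linear rules for two isotropic classes. Our results concern the unrestricted optimal classifier in finite dimension.

**Optimal discrimination of Gaussians.** Okamoto (1961) studies Bayes and minimax discrimination between covariance matrices. The errors of any given model can be computed by Fourier inversion (Imhof, 1961). Devroye et al. (2018) and Arbas et al. (2023) estimate the total variation distance up to constants. That distance determines $e_1+e_{-1}$ for balanced data, but it does not say how the sum is divided.

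The closest comparison we know is Lemma 3 of Wei et al. (2023). In our notation, it states that $R(\tau)\le R(1-\tau)$ for $\tau\ge1/2$ if the means are equal and $\Sigma_1\preceq\Sigma_{-1}$. This gives the sign of the gap in that case. Since $S(1,m)$ is symmetric, Theorem 3 with $\Lambda=1$ extends their inequality to arbitrary means and places an explicit curve between its two sides. Theorem 2 gives the exact range of the gap without any ordering of the covariances. To our knowledge, this range has not been determined before.

**Extremal problems for quadratic forms.** Differentiating in the weights of a sum of gamma variables produces extra exponential summands. We take this device from Székely and Bakirov (2003); see also Yu (2017, Lemma 2). Theorem 3 is similar in spirit to the unique crossing conjecture of Diaconis and Perlman (1990). Yu proved that conjecture for shape parameter at least 1. He disproved it for smaller shapes, including that of a squared Gaussian. We compare Bayes risks instead of distribution functions, and we allow indefinite and noncentral forms. The log-concavity we need follows from the theorem of Prékopa (1973).

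## 5 Discussion

For two Gaussian classes, the overall error and the two ends of the relative spectrum give sharp limits on the disparity of the optimal classifier. This suggests examining the relative spectra of confusable pairs of classes alongside the per-class spectra.

Our results are population statements for two Gaussian classes, and we have not tested them on pretrained features. The extension to many classes remains open. We have also not proved $\rho(\Lambda)\le\sqrt\Lambda+2$ for $\Lambda<16$, although Theorem 2 reduces this to a question about scalar models.

## Appendix A: Proofs

**Proof outline.** Section A.1 treats the scalar model. Section A.2 computes how $e_1$ changes when the parameters move at fixed risk. Sections A.3 and A.4 prove the theorems, and Section A.5 contains the scalar calculations behind the corollaries.

### A.1 Preliminaries and proof of Lemma 1

We work in the form (1) and use three elementary facts.

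**(F1) Continuity.** The risk $R=\int\min(\pi_1p_1,\pi_{-1}p_{-1})$ is continuous in the parameters, by Scheffé's lemma. A model is nontrivial exactly when $L$ takes values on both sides of $t$. Hence the priors at which it is nontrivial form an interval. At a nontrivial model, $L$ is a nonconstant polynomial, so $\{L=t\}$ is a null set and $e_{\pm1}$ are continuous in the parameters.

**(F2) Decay.** For each coordinate $j$,
$$R\le\int\sqrt{p_1p_{-1}}\le\Big(\frac{2\sqrt{\lambda_j}}{1+\lambda_j}\Big)^{1/2}\exp\Big(-\frac{m_j^2}{4(1+\lambda_j)}\Big).$$

**(F3) Symmetry.** Exchanging the classes and their priors preserves the risk and inverts the relative spectrum. It turns $S(\lambda,m)$ into $S(1/\lambda,m/\sqrt\lambda)$.

*Proof of Lemma 1.* Suppose that $\lambda\ge1$ and that $S(\lambda,m)$ is nontrivial. If $\lambda>1$, the region $\{L\le t\}$ is an interval $[x_-,x_+]$ of positive length with midpoint $-m/(\lambda-1)$. If $\lambda=1$, it is a half-line, with $x_-=-\infty$.

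Keep this region fixed. Increasing $m$ strictly lowers its probability under class 1 and does not affect class $-1$. When $m=0$, increasing $\lambda$ has the same effect. So the risk is nonincreasing in $m$, and at $m=0$ it is nonincreasing in $\lambda\ge1$. Both monotonicities are strict wherever the risk is below $\min_y\pi_y$. By (F3), the corresponding statements hold for $\lambda\le1$.

The model $S(1,0)$ has risk $\min_y\pi_y$. By (F2), the risk tends to zero as $m\to\infty$, as $\lambda\to0$, and as $\lambda\to\infty$. The intermediate value theorem now gives the existence and uniqueness claims. Finally, $m(\lambda)$ is bounded by (F2), so its continuity follows from (F1) and uniqueness. ∎

### A.2 Varying the model at fixed risk

Let $Z,Z'$ be standard exponential variables, independent of each other and of the features. Prékopa's theorem states that if $f(u,x)$ is jointly log-concave, then $\int f(u,x)\,dx$ is log-concave in $u$. In particular, convolution preserves log-concavity.

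**Lemma 7.** *Let $x\sim\mathcal N(0,I)$ and $Y(x)=\sum_j(c_jx_j^2/2+d_jx_j)$, where $0\le c_j\le a$ and $a>0$. Then $Y+aZ$ has a log-concave density.*

*Proof.* The density at $u$ is proportional to
$$\int\mathbf 1\{Y(x)\le u\}\exp\Big(-\frac ua+\frac{Y(x)}a-\frac{\|x\|^2}2\Big)dx .$$
The set $\{(u,x):Y(x)\le u\}$ is convex because $c_j\ge0$. The exponent is concave because $c_j\le a$. Apply Prékopa's theorem. ∎

Reparametrize (1) by
$$c_j=1-1/\lambda_j<1,\qquad\nu_j=m_j^2/(2\lambda_j)\ge0 .$$
Then $L(x)=\sum_j(c_jx_j^2/2+m_jx_j/\lambda_j)+\text{const}$. For $0\le\operatorname{Re}s\le1$, Gaussian integration gives
$$M(s):=\mathbb E_{-1}e^{sL}=\prod_j\frac{(1-c_j)^{s/2}}{(1-c_js)^{1/2}}\exp\Big(\frac{\nu_j\,s(s-1)}{1-c_js}\Big).$$
With $\psi_c(s)=1/(1-cs)$, differentiation yields
$$\frac{\partial\log M}{\partial\nu_j}=s(s-1)\,\psi_{c_j},\qquad\frac{\partial\log M}{\partial c_j}=s(s-1)\Big[\frac{c_j\,\psi_{c_j}}{2(1-c_j)}+\nu_j\,s\,\psi_{c_j}^2\Big]. \tag{3}$$

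Call a model *smoothed* if it has an extra coordinate, numbered 0, with $c_0=0$ and $\nu_0=\eta>0$. This adds an independent nondegenerate Gaussian to $L$. On the line $s=\frac12+i\omega$, every factor of $M$ has modulus at most 1, and the extra factor gives $|M(s)|\le e^{-\eta\omega^2}$. This bound justifies the Fourier inversions and differentiations under the integral sign below.

For a smoothed model, define
$$\langle\psi\rangle=\frac1{2\pi i}\int_{\operatorname{Re}s=1/2}\psi(s)M(s)e^{-st}\,ds .$$
Then $\langle\psi_c\rangle$ is the density of $L+cZ$ at $t$ under class $-1$, so it is strictly positive. By Fubini's theorem, for $0<\operatorname{Re}s<1$,
$$\int e^{su}\,\mathbb P_{-1}(L>u)\,du=\frac{M(s)}s,\qquad\int e^{su}e^{-u}\,\mathbb P_1(L\le u)\,du=\frac{M(s)}{1-s}.$$
Inverting these transforms gives
$$e_1=e^t\Big\langle\frac1{1-s}\Big\rangle,\qquad R=\pi_{-1}\Big\langle\frac1{s(1-s)}\Big\rangle .$$
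Therefore, if a parameter $\xi$ satisfies $\partial_\xi\log M=s(s-1)\psi$, then
$$\partial_\xi R=-\pi_{-1}\langle\psi\rangle,\qquad\partial_\xi e_1=-e^t\langle s\psi\rangle. \tag{4}$$
In particular, by (3),
$$\partial_{\nu_j}R<0,\qquad\text{and}\qquad c_j\,\partial_{c_j}R<0\ \text{ whenever }\nu_j=0,\ c_j\ne0. \tag{5}$$

We write $d/d\xi$ for the derivative taken while $\nu_1$ is adjusted to keep $R$ constant.

**Lemma 8.** *Consider a smoothed model with $c_1=\max_ic_i\ge0$.*

1. *Let $j\ge2$. Suppose that either $c_j=\min_ic_i<0$ or all $c_i\ge0$. Then $de_1/d\nu_j\le0$. If also $\nu_j=0$, then $c_j\,de_1/dc_j\le0$.*
2. *If all $c_i\ge0$, then $de_1/dc_1\ge0$.*

*Proof.* Put $a=c_1$. By (4), keeping $R$ constant requires $d\nu_1/d\xi=-\langle\psi\rangle/\langle\psi_a\rangle$. Hence
$$\frac{de_1}{d\xi}=-\frac{e^t\,W(\psi)}{\langle\psi_a\rangle},\qquad W(\psi):=\langle\psi_a\rangle\langle s\psi\rangle-\langle s\psi_a\rangle\langle\psi\rangle. \tag{6}$$

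Let $b=c_j$ in part 1 and $b=a$ in part 2. Let $g$ be the density of $L+aZ+bZ'$ under class $-1$. We claim that $g$ is log-concave. Split $L=L_++L_0+L_-$ into independent parts according to the sign of $c_i$.

- The part $L_0$ is a nondegenerate Gaussian.
- If $a>0$, then $L_++aZ$ has a log-concave density by Lemma 7. If $a=0$, this term is absent.
- If $b<0$, then $b=\min_ic_i$, so Lemma 7 applies to $-L_-+|b|Z'$. If $b\ge0$, then $L_-$ is absent, and $bZ'$ is exponential or zero.

The claim follows by convolution. The density $g$ is also smooth and positive. Therefore the numbers
$$g_k:=\langle s^k\psi_a\psi_b\rangle=(-1)^kg^{(k)}(t)$$
satisfy $g_1^2\ge g_0g_2$.

For part 1, the identities $\psi_a=(1-bs)\psi_a\psi_b$ and $\psi_b=(1-as)\psi_a\psi_b$ give
$$W(\psi_b)=(g_0-bg_1)(g_1-ag_2)-(g_1-bg_2)(g_0-ag_1)=(a-b)(g_1^2-g_0g_2)\ge0 .$$
For part 2, we have $W(\psi_a)=0$ and
$$W(s\psi_a^2)=(g_0-ag_1)g_2-(g_1-ag_2)g_1=g_0g_2-g_1^2\le0 .$$
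Substituting (3) into (6) proves both parts. ∎

### A.3 Proof of Theorem 2

**Step 1: Collapse to one coordinate.** If $\lambda_1<1$, insert a new first coordinate on which both classes are $\mathcal N(0,1)$. This changes neither error. We may therefore assume $c_1=\max_jc_j\ge0$.

Smooth the model with $\eta>0$. Then perform the following moves on the coordinates $j\ge2$.

1. While some $c_j$ is negative, let $J$ be the set of indices at which $c_j$ is smallest. Lower $\nu_j$ to zero for each $j\in J$. Then raise the common value of these $c_j$ until it reaches zero or the next smallest value.
2. Once all $c_j\ge0$, take each $j\ge2$ in turn. Lower $\nu_j$ to zero, and then lower $c_j$ to zero.

There are finitely many moves. By (5), each would increase $R$ if $\nu_1$ were fixed. By (5) and (F2), $R$ decreases strictly to zero as $\nu_1$ increases. So at every point of a move, a unique larger value of $\nu_1$ restores the risk. This value is continuous along the move, and the implicit function theorem makes it differentiable in the interior.

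Make this adjustment throughout. Lemma 8(1) applies to every coordinate being moved, so $e_1$ never decreases. At the end, the classes agree on all coordinates $j\ge2$. We have reached a smoothed scalar model with variance ratio $\lambda_1\vee1$, the same risk, and a class-1 error at least as large.

**Step 2: Remove the smoothing.** Let $\eta\to0$. The common risk tends to $\varepsilon>0$, so the final value of $\nu_1$ stays bounded by (F2). Along a subsequence, we obtain a scalar model with ratio $\lambda_1\vee1$ and risk $\varepsilon$. Lemma 1 and (F1) now give $\lambda_1\le\lambda_+$ and $e_1\le F(\lambda_1\vee1)$.

**Step 3: Monotonicity.** Let $1\le\lambda<\lambda'\le\lambda_+$. Smooth $S(\lambda',m(\lambda'))$, and lower $c_1$ from $1-1/\lambda'$ to $1-1/\lambda$. By (5), at each smaller $c_1$ the risk with $\nu_1=0$ exceeds the starting risk. So a unique $\nu_1>0$ restores it.

By Lemma 8(2), $e_1$ does not increase along this path. Letting $\eta\to0$ as in Step 2 gives $F(\lambda)\le F(\lambda')$.

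**Step 4: Conclusion.** Exchange the classes using (F3). At fixed risk, an upper bound on $e_{-1}$ is a lower bound on $e_1$. Steps 1–3 therefore give $\lambda_p\ge\lambda_-$, the lower bound in (2), and the monotonicity of $F$ on $[\lambda_-,1]$. The continuity of $F$ follows from Lemma 1 and (F1).

It follows that $e_1\in[F(\Lambda_0),F(\Lambda_1)]$ under the stated constraint. Conversely, take $\lambda\in[\Lambda_0,\Lambda_1]$. Append to $S(\lambda,m(\lambda))$ a further $p-1$ coordinates on which the classes agree, and translate so that the means are opposite. This GMM satisfies the constraint and has $e_1=F(\lambda)$. By continuity, these values fill the interval. ∎

### A.4 Proof of Theorem 3

Write $R_\mu(\tau)$ for the risk of $S(\Lambda,\mu)$. At a nontrivial model the decision boundary is null, so dominated convergence allows us to differentiate $\int\min(\tau p_1,(1-\tau)p_{-1})$ under the integral sign. This gives
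$$\partial_\tau R=e_1-e_{-1},\qquad\partial_\mu R_\mu=\tau\,[p_1(x_-)-p_1(x_+)]<0\quad(\mu>0), \tag{7}$$
with $x_\pm$ as in the proof of Lemma 1.

**Larger priors, $m>0$.** Suppose that $R(\tau_1)>R_m(\tau_1)$ for some $\tau_1>\tau_0$. Choose $m'\in(0,m)$ so close to $m$ that $S(\Lambda,m')$ is nontrivial at $\tau_0$ and $R(\tau_1)>R_{m'}(\tau_1)$. By (F1) and monotonicity in the mean, $S(\Lambda,\mu)$ is then nontrivial on $[\tau_0,\tau_1]$ for every $\mu\ge m'$.

Let $\mu(\tau)$ decrease linearly from $m$ to $m'$ on this interval, and put $D(\tau)=R(\tau)-R_{\mu(\tau)}(\tau)$. Then $D(\tau_0)=0<D(\tau_1)$. Let $\tau_*$ be the last zero of $D$ in the interval.

At $\tau_*$ the two models have the same nontrivial risk. By Theorem 2, the signed gap $e_1-e_{-1}$ of the GMM is at most that of the scalar model. Hence (7) gives
$$D'(\tau_*)\le-\mu'(\tau_*)\,\partial_\mu R_\mu<0 .$$
This contradicts $D>0$ on $(\tau_*,\tau_1]$.

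**Larger priors, $m=0$.** Here $\Lambda=\lambda_+$ for the prior $\tau_0$. If $\lambda_1<\Lambda$, apply the previous case to $S(\lambda,m(\lambda))$ and let $\lambda\uparrow\Lambda$. If $\lambda_1=\Lambda$, discard every coordinate but the first and lower $m_1$ to zero. Neither operation decreases the risk, so $R\le R_0$ at every prior.

**Smaller priors.** Suppose that $R(\tau_1)<R_m(\tau_1)$ for some $\tau_1<\tau_0$. Choose $m''>m$ with $R_{m''}(\tau_1)=R(\tau_1)$. This risk is nontrivial. The part already proved, started at $\tau_1$, gives $R(\tau_0)\le R_{m''}(\tau_0)<R_m(\tau_0)$. This is a contradiction. ∎

### A.5 Proofs of the corollaries

We use the standard facts that the Mills ratio $Q/\varphi$ is decreasing and that, for $z>0$,
$$\frac z{1+z^2}\le\frac{Q(z)}{\varphi(z)}\le\frac1z. \tag{8}$$

**Proof of Corollary 4.** For $\lambda>1$, the balanced model $S(\lambda,0)$ has $e_1=\mathbb P(G^2<k)$ and $e_{-1}=\mathbb P(G^2>\lambda k)$. Theorem 2 and (F3) give the bounds and their attainment.

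Since $(\lambda-1)k=\log\lambda$, we have $\sqrt k\,\varphi(\sqrt k)=\sqrt{\lambda k}\,\varphi(\sqrt{\lambda k})$. Thus (8) gives, for $S(\lambda,0)$,
$$\lambda k\le\frac{e_1}{e_{-1}}\le(1+\lambda k)\int_0^1e^{k(1-u^2)/2}\,du. \tag{9}$$
As $\lambda\to\infty$, both bounds are asymptotic to $\log\lambda$. Also $2\varepsilon\sim\sqrt{2k/\pi}$, so $\log\lambda\sim2\log(1/\varepsilon)$.

Finally,
$$\frac{d(e_1-e_{-1})}{d\log\lambda}=\sqrt k\,\varphi(\sqrt k)\,\frac{2-(1+\lambda)k}{\log\lambda}<0,$$
because $(1+\lambda)\log\lambda>2(\lambda-1)$. The supremum of the gap is therefore its limit as $\lambda\downarrow1$, which is $1-4Q(1)$. ∎

**Well-separated scalar models.** Fix $\sigma\ge1$ and $t$, and let $m\to\infty$ in $S(\sigma^2,m)$. Put $n=m/(1+\sigma)$, and write the right boundary point as $x_+=n+\sigma d$. Its standardized distance from $m$ is $n-d$.

The boundary equation $(n+\sigma d)^2-(n-d)^2=2(t+\log\sigma)$ gives $nd\to(t+\log\sigma)/(1+\sigma)$. If $\sigma>1$, the other boundary point is at standardized distance $\sim m/(\sigma-1)$ from both means, so it contributes $o(Q(n))$. Hence
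$$e_1\sim(\sigma e^t)^{1/(1+\sigma)}Q(n),\qquad e_{-1}\sim(\sigma e^t)^{-\sigma/(1+\sigma)}Q(n). \tag{10}$$

**Proof of Corollary 5.** Taking $t=0$ in (10) gives $\rho(\sigma^2)\ge\sigma$. Since $\rho$ is nondecreasing, it suffices to prove the remaining claims for $\Lambda=\sigma^2\ge16$.

*The scalar bound.* For $S(\sigma^2,m)$, put
$$\ell=\log\sigma,\qquad\beta=\frac m{\sigma^2-1},\qquad r=\Big(\sigma^2\beta^2+\frac{2\sigma^2\ell}{\sigma^2-1}\Big)^{1/2},\qquad h=\beta r .$$
The region $\{L\le0\}$ is $\{|x+\beta|\le r\}$. Therefore
$$e_{-1}=Q(r-\beta)+Q(r+\beta),\qquad e_1=Q(\sigma\beta-r/\sigma)-Q(\sigma\beta+r/\sigma). \tag{11}$$
With $\kappa=\varphi(r)e^{-\beta^2/2}$, we have $\varphi(r\mp\beta)=\kappa e^{\pm h}$ and $\varphi(\sigma\beta\mp r/\sigma)=\sigma\kappa e^{\pm h}$.

Let $\beta>0$ and $q=\sigma\beta/r$, so that $dr/d\beta=\sigma q$. Differentiating (11) gives
$$-\frac d{d\beta}\big[(\sigma+2)e_{-1}-e_1\big]=2\kappa\sigma(\sigma+3)\cosh h\,\big[q-(1-\delta)\tanh h\big],$$
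where $\delta=2B/\sigma$ and $B=(\sigma-1)/(\sigma+3)$. Both errors vanish as $\beta\to\infty$. To prove $e_1\le(\sigma+2)e_{-1}$ for all $\beta\ge0$, it thus suffices to show that $q\ge(1-\delta)\tanh h$.

The definitions give $h(1/q-q)=\ell/\sinh\ell$, and $u\mapsto1/u-u$ is decreasing. Using $1/(1-\delta)\ge1+\delta$, we also have
$$h\Big(\frac{\coth h}{1-\delta}-(1-\delta)\tanh h\Big)\ge\frac{2h}{\sinh2h}+2\delta h .$$
So it suffices to prove
$$\frac{2h}{\sinh2h}+2\delta h\ge\frac\ell{\sinh\ell}=\frac{2\ell}\sigma\Big(1+\frac1{\sigma^2-1}\Big). \tag{12}$$

This holds when $2h\le\ell$, because $u/\sinh u$ is decreasing. Otherwise write $2h=\ell+v$ with $v>0$. The left side of (12) is at least
$$\frac{2\ell}\sigma\Big(e^{-v}+B+\frac{Bv}\ell\Big)\ge\frac{2\ell}\sigma\Big(B+\frac B\ell\Big(1+\log\frac\ell B\Big)\Big),$$
where we minimized over $v$.

The function $\ell-3B$ vanishes at $\sigma=1$ and has derivative $(\sigma-3)^2/(\sigma(\sigma+3)^2)\ge0$. Hence $\ell/B\ge3$, and (12) follows from
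$$(1+\log3)\,\frac{\sigma-1}{\log\sigma}\ge4+\frac{\sigma+3}{\sigma^2-1}.$$
The left side increases in $\sigma$ and the right side decreases. At $\sigma=4$, the left side exceeds $4.5$ and the right side is $67/15<4.5$. This proves the scalar bound.

*General models.* Take a GMM with $\lambda_1\le\Lambda$. By Theorem 2, its error ratio is at most that of $S(\lambda,m(\lambda))$ with $\lambda=\Lambda\wedge\lambda_+$. If $\lambda\ge16$, the scalar bound shows that this is at most $\sqrt\lambda+2\le\sqrt\Lambda+2$.

Otherwise $\lambda=\lambda_+<16$ and $m(\lambda)=0$. Then $k\le1$ and $\lambda k\le16\log(16)/15<3$. Since $e^{v/2}\le1+0.65v$ on $[0,1]$, the integral in (9) is less than $3/2$. The ratio is therefore less than $6\le\sqrt\Lambda+2$.

*Sharpness.* Fix $\gamma>0$, choose $\beta$ so that $2h=(1+\gamma)\ell$, and let $\sigma\to\infty$. Then $r^2\sim\sigma h$ and $\tanh h=1-o(1/\sigma)$. Put $x=r-\beta$ and $z=\sigma\beta-r/\sigma$. These satisfy $x\sim z\sim r$ and $x^2=z^2+2\ell$.

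Because the Mills ratio decreases, the second term in each formula of (11) is at most $e^{-2h}$ times the first. Together with (8), this gives
$$\frac{e_1}{e_{-1}}\ge\tanh h\cdot\frac{Q(z)}{Q(x)}\ge\sigma\tanh h\cdot\frac{\sqrt{1+2\ell/z^2}}{1+z^{-2}}=\sigma+\frac2{1+\gamma}+o(1).$$
Letting $\gamma\downarrow0$ completes the proof. ∎

**Proof of Corollary 6.** A classifier with zero gap has the same risk under every prior, so $R_{\rm eq}\ge\max_\tau R(\tau)$. Since $L$ has no atoms, some threshold rule equalizes the errors, and this rule is Bayes for some prior. Hence $R_{\rm eq}=\max_\tau R(\tau)$.

By (F3), we may assume that $e_1\ge e_{-1}$ at $\tau=1/2$. The function $R(\tau)$ is concave, being a minimum of affine functions. By (7), it therefore attains its maximum at some $\tau\ge1/2$. Theorem 3 bounds this maximum by the value of $R_{\rm eq}$ for $S(\lambda,m(\lambda))$, where $\lambda=\Lambda\wedge\lambda_+$. This scalar model itself satisfies the constraints.

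As $\varepsilon\to0$, we eventually have $\lambda=\Lambda$, and $m(\Lambda)\to\infty$. At $t=-\log\sigma$, both errors in (10) are asymptotic to $Q(n)$. The quantity $\max_\tau R(\tau)$ lies between the two errors of any Bayes rule, so $R_{\rm eq}\sim Q(n)$. At $t=0$, (10) gives
$$\varepsilon\sim\tfrac12(1+\sigma)\,\sigma^{-\sigma/(1+\sigma)}Q(n).$$
Dividing the two expressions proves the claim. ∎
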